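\documentclass[12pt]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Mb}{{\bf M}}
\newcommand{\Sym}{{\bf S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\trans}{^{\scriptscriptstyle\top}}

\title{Whose data does a task need?\\ Representer theorems on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

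\begin{document}
\maketitle

\begin{abstract}
\noindent
Multi-task regularization has two standard representer theorems. In the vector form, each task is a linear combination of its own inputs. In the matrix form, it is a combination of the inputs of all tasks. We study the cases in between, where a directed graph prescribes whose inputs each task may use. When the dimension exceeds the number of tasks, we prove that a continuous regularizer with bounded sublevel sets, convex or not, has such a representer theorem if and only if it is a matrix nondecreasing function of $W\trans W$ whose positive definite subgradients have {\em inverses} supported on the graph. It follows, also for lower semi-continuous regularizers, that the graphs which suffice for a given regularizer have a smallest member, and that this graph is {\em undirected}. For convex regularizers we give a dual description, valid for any number of tasks if the graph has small treewidth. Finally, we show that confining trace norm interpolation to an undirected graph $G$ costs, in the worst case, exactly the factor $(1+\sqrt{\vartheta(G)})/2$, where $\vartheta$ is the Lov\'asz number.
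\end{abstract}

\section{Introduction}
\label{sec:intro}

A representer theorem says that a regularization problem has a solution in a subspace determined by the inputs alone \citep{KW,SHS}. Such theorems make kernel methods computable. They also determine what must be kept after training, since a kernel expansion is evaluated using the inputs that occur in it. When several tasks are learned together, each from its own sample, it therefore matters {\em whose} inputs occur in the expansion of each task.

Let the tasks be the columns $w_1,\dots,w_n\in\R^d$ of a matrix $W$, and consider the interpolation problem
\begin{equation}
\min\{\Omega(W): \lb w_t,x_{ti}\rb=y_{ti},\ i=1,\dots,m_t,\ t=1,\dots,n\}.
\label{eq:int}
\end{equation}
\citet{AMP} contrasted two representer theorems for this problem. If $\Omega$ is a nondecreasing function of the Frobenius norm, each task needs only its own inputs, but the tasks do not interact. If each task may use {\em all} the inputs, many more regularizers become available. They proved that, for differentiable $\Omega$ and $d\geq 2n$, these are exactly the matrix nondecreasing functions of $W\trans W$.

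We ask what lies between these two cases. Suppose that task $t$ may use the inputs of a prescribed set of tasks $N(t)\ni t$, so that we seek a solution of the form
\begin{equation}
\hat w_t=\sum_{s\in N(t)}\sum_{i=1}^{m_s}c^{(t)}_{si}x_{si},\qquad t=1,\dots,n.
\label{eq:local}
\end{equation}
The sets $N(t)$ define a directed graph $G$, and we call matrices of the form \eqref{eq:local} {\em local}. For instance, $N(t)$ may consist of the neighbors of a site in a network, or of the tasks up to $t$ in a sequence. The coefficients may depend on all the data; only the inputs in the expansion are restricted. {\em Which regularizers always have a local solution?}

One family of examples is well known. For $\Omega(W)=\tr(WK^{-1}W\trans)$, the inputs of task $s$ enter $\hat w_t$ with the factor $K_{st}$ \citep{EMP}, so a sparse task kernel $K$ gives local solutions. \citet{CRV} learn such kernels from data. Necessary conditions have been developed in other directions. \citet{DS} and \citet{Yu} removed the differentiability hypothesis, the latter also addressing matrices, and \citet{Schlegel} passed to Banach spaces. Closest to our question is the work of \citet{AD}, who attach a subspace to each input and, for a class of such assignments, characterize the representer theorem by a property called orthomonotonicity. These characterizations rest on families of inequalities of the form $\Omega(W+P)\geq\Omega(W)$. No criterion of that kind can answer our question, because already for a path on three vertices the class we seek is not closed under addition (Section~\ref{sec:examples}).

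\bigskip
Our first goal is a characterization for every graph. After two reductions in Section~\ref{sec:local}, we obtain it in Section~\ref{sec:main}, for $d>n$ and regularizers with bounded sublevel sets. A continuous regularizer always has a local solution if and only if $\Omega(W)=h(W\trans W)$, where $h$ is matrix nondecreasing and {\em the inverse of every positive definite subgradient of $h$ is supported on $G$}. We do not assume convexity. Two consequences follow, neither of which is apparent from \eqref{eq:local}. Every regularizer with a matrix representer theorem has a {\em unique smallest} graph for which solutions can be chosen local. Moreover, this graph is {\em undirected}: if task $t$ never needs the inputs of task $s$, then task $s$ never needs those of task $t$.

\bigskip
Our second goal, pursued in Section~\ref{sec:convex}, is to understand the convex case and to measure what locality costs. A norm has local solutions exactly when its dual norm depends only on the inner products between neighboring columns. Here the dimension need only be at least twice the treewidth plus two, however many tasks there are. We then consider the trace norm. On an undirected graph, the worst-case ratio between the best local interpolant and the best interpolant is {\em exactly $(1+\sqrt{\vartheta(G)})/2$}, where $\vartheta$ is the number introduced by \citet{Lovasz}. The best approximation of the trace norm by a regularizer with local solutions has distortion exactly $\sqrt{\vartheta(G)}$. On directed graphs, the forced symmetry is a serious limitation. If each task may use the inputs of its predecessors, a simple procedure loses a factor $O(\log n)$, whereas every regularizer with local solutions can lose a factor of order $\sqrt n$.

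\subsection{Notation}

We write $\N_n=\{1,\dots,n\}$ and $\Mb_{d,n}$ for the real $d\times n$ matrices, with inner product $\lb W,U\rb=\tr(W\trans U)$. The columns of a matrix are denoted by the corresponding lower case letter. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The symmetric $n\times n$ matrices form $\Sym^n$, and the positive semidefinite ones $\Sym^n_+$. A function $h$ on $\Sym^n_+$ is {\em matrix nondecreasing} if $A\preceq B$ implies $h(A)\leq h(B)$. We write $[X;Y]$ for the matrix with the rows of $X$ above those of $Y$, $\Pi_L$ for the orthogonal projection onto a subspace $L$, and $L'\ominus L$ for $L'\cap L^\perp$.

A {\em graph} $G$ is a family of sets $N(t)\subseteq\N_n$, $t\in\N_n$, with $t\in N(t)$. Inclusions and intersections of graphs refer to these sets. The graph is {\em trivial} if $N(t)=\{t\}$ for all $t$, and {\em complete} if $N(t)=\N_n$ for all $t$. We write $s\sim t$ if both $s\in N(t)$ and $t\in N(s)$; in particular $t\sim t$. This relation defines the {\em mutual part} $G^\circ$ of $G$, and $G$ is {\em undirected} if $G=G^\circ$. Lastly,
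$$
\Sym(G)=\{K\in\Sym^n: K_{st}=0\text{ unless }s\sim t\}.
$$

\section{Local Representer Theorems}
\label{sec:local}

Unless we say otherwise, the word {\em regularizer} includes the following assumption.

\begin{assumption}
\label{ass}
The function $\Omega:\Mb_{d,n}\to\R\cup\{+\infty\}$ is lower semi-continuous and not identically $+\infty$, and its sublevel sets $\{\Omega\leq c\}$, $c\in\R$, are bounded.
\end{assumption}

A regularizer thus attains its minimum on every nonempty closed set.

\begin{definition}
We call $\Omega$ {\em $G$-admissible} if problem \eqref{eq:int} has a solution of the form \eqref{eq:local} for all sample sizes, inputs and real outputs for which its constraints can be satisfied.
\end{definition}

It is convenient to express this through the subspaces $L_t=\Span\{x_{ti}:i\in\N_{m_t}\}$, which are arbitrary subspaces of $\R^d$. Put
$$
\cL=\{U: u_t\in L_t\ \forall t\},\qquad
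\cL_G=\Bigl\{W: w_t\in\sum_{s\in N(t)}L_s\ \forall t\Bigr\}\supseteq\cL .
$$
The nonempty feasible sets of \eqref{eq:int} are the cosets $W+\cL^\perp$. Hence $\Omega$ is $G$-admissible if and only if, for all subspaces $L_1,\dots,L_n$ and all $W$,
\begin{equation}
\text{there is } W'\in(W+\cL^\perp)\cap\cL_G\ \text{ with }\ \Omega(W')\leq\Omega(W).
\label{eq:adm}
\end{equation}
The affine set in \eqref{eq:adm} contains $\Pi_\cL W$, so only matrices with $\Omega(W)<\infty$ need to be checked.

We first note that nothing is lost by working with interpolation. The argument is that of \citet[Section 2]{AMP}.

\begin{lemma}
Consider the problem of minimizing ${\mathcal E}(W)+\gamma\,\Omega(W)$, where $\gamma>0$ and the error ${\mathcal E}$ depends on $W$ only through the numbers $\lb w_t,x_{ti}\rb$. If $\Omega$ is $G$-admissible, every such problem which has a solution has a local solution. Conversely, if this is true for the square loss, for all data and all $\gamma$, then $\Omega$ is $G$-admissible.
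\end{lemma}

\begin{proof}
Passing from $W$ to $W'$ in \eqref{eq:adm} preserves the error, which proves the first claim. For the second, let $W$ interpolate the data, with $\Omega(W)<\infty$, and let $W_\gamma$ be a local solution for the square loss. From ${\mathcal E}(W_\gamma)+\gamma\Omega(W_\gamma)\leq\gamma\Omega(W)$ we get $\Omega(W_\gamma)\leq\Omega(W)$ and ${\mathcal E}(W_\gamma)\leq\gamma(\Omega(W)-\min\Omega)$. A cluster point of $W_\gamma$ as $\gamma\to0$ exists and satisfies \eqref{eq:adm}.
\end{proof}

The second reduction is to continuous regularizers. It uses the Moreau envelopes
$$
\Omega_k(W)=\min\{\Omega(V)+k\|W-V\|_2^2: V\in\Mb_{d,n}\},\qquad k\in\N.
$$
They have bounded sublevel sets, and they are continuous because $\Omega_k-k\|\cdot\|_2^2$ is finite and concave.

\begin{lemma}
\label{lem:moreau}
A regularizer $\Omega$ is $G$-admissible if and only if every $\Omega_k$ is.
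\end{lemma}

\begin{proof}
Let $\Omega$ be $G$-admissible and let $V$ attain the minimum defining $\Omega_k(W)$. Obtain $V'$ by applying \eqref{eq:adm} to $V$. Then $W'=V'+\Pi_\cL(W-V)$ belongs to $(W+\cL^\perp)\cap\cL_G$, and
$$
\Omega_k(W')\leq\Omega(V')+k\|\Pi_\cL(W-V)\|_2^2\leq\Omega_k(W).
$$

Conversely, let $\Omega(W)<\infty$ and choose $W_k\in(W+\cL^\perp)\cap\cL_G$ with $\Omega_k(W_k)\leq\Omega_k(W)\leq\Omega(W)$. If $V_k$ attains the minimum defining $\Omega_k(W_k)$, then $\Omega(V_k)\leq\Omega(W)$ and $k\|W_k-V_k\|_2^2\leq\Omega(W)-\min\Omega$. So the $V_k$ are bounded, and any of their cluster points satisfies \eqref{eq:adm}.
\end{proof}

\section{Characterization of Admissible Regularizers}
\label{sec:main}

\subsection{A Condition on Inverse Gradients}

We say that $M\in\Sym^n$ is a {\em subgradient} of $h:\Sym^n_+\to\R$ at a point $A\succ0$, and write $M\in\partial h(A)$, if
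$$
h(A+E)\geq h(A)+\lb M,E\rb+o(\|E\|_2)\qquad\text{as }E\to0\text{ in }\Sym^n.
$$
This is a local notion and involves no convexity. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $d>n$. A continuous regularizer $\Omega:\Mb_{d,n}\to\R$ is $G$-admissible if and only if $\Omega(W)=h(W\trans W)$ for a continuous matrix nondecreasing function $h$ such that
\begin{equation}
M^{-1}\in\Sym(G)\qquad\text{whenever } A\succ0,\ M\in\partial h(A)\text{ and }M\succ0.
\label{eq:markov}
\end{equation}
\end{theorem}

If $\Omega$ is Fr\'echet differentiable, so is $h(A)=\Omega([A^{1/2};0])$ for $A\succ0$, and $\partial h(A)=\{\nabla h(A)\}$. Monotonicity then says that $\nabla h(A)$ is a covariance matrix. Condition \eqref{eq:markov} adds that, whenever it is nonsingular, it is the covariance of a Gaussian Markov field on $G^\circ$ in the sense of \citet{Lauritzen}.

We prove the two directions separately. Necessity comes from an exchange property: a feature which is observed only by task $s$ need not be used by a task without access to $s$.

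\begin{lemma}
\label{lem:exchange}
Let $d>n$ and let $\Omega:\Mb_{d,n}\to\R$ be a continuous $G$-admissible regularizer. Then $\Omega(W)=h(W\trans W)$ with $h$ continuous and matrix nondecreasing. Moreover, if $s\notin N(t)$, then for all $B\in\Sym^n_+$ and $z\in\R^n$ there is $\zeta\in\R^n$ such that
$$
\zeta_s=z_s,\qquad\zeta_t=0,\qquad h(B+\zeta\zeta\trans)\leq h(B+zz\trans).
$$
\end{lemma}

\begin{proof}
If all $L_t$ equal the same subspace $L$, the only candidate in \eqref{eq:adm} is $W'=\Pi_LW$. Thus $\Omega(\Pi_LW)\leq\Omega(W)$, and Lemma~\ref{lem:rotate} in the appendix provides $h$.

Now take $L_s=\Span\{e_1,\dots,e_{n+1}\}$ and $L_r=\Span\{e_1,\dots,e_n\}$ for $r\neq s$, and apply \eqref{eq:adm} to $W=[B^{1/2};z\trans;0]$. The constraint $W'-W\in\cL^\perp$ fixes the first $n$ rows of $W'$ and its entry $(n+1,s)$. The constraint $W'\in\cL_G$ makes the entry $(n+1,t)$ and all rows beyond row $n+1$ vanish. So $W'=[B^{1/2};\zeta\trans;0]$ with $\zeta$ as required.
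\end{proof}

For sufficiency, suppose for a moment that $h$ is smooth and $\nabla h\succ0$. The Lagrange condition for \eqref{eq:int} is $W\,\nabla h(W\trans W)\in\cL$, and multiplying by a sparse inverse shows that $W$ is local. In general the gradient may be singular or may not exist, and $W\trans W$ may be singular. We cannot repair this by adding a small multiple of $\|W\|_2^2$, since that destroys \eqref{eq:markov}. Instead we double the variables, as in the theory of viscosity solutions \citep{CIL}, and couple them by a matrix exponential, whose gradient is always positive definite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\Omega$ is $G$-admissible, and let $h$ be as in Lemma~\ref{lem:exchange}. Let $A$ and $M$ be as in \eqref{eq:markov}, and let $s\notin N(t)$. The vector
$$
z=M^{-1}e_s/(M^{-1})_{ss}
$$
is the unique minimizer of $\zeta\trans M\zeta$ subject to $\zeta_s=1$. Put
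$$
\mu=\min\{\zeta\trans M\zeta:\zeta_s=1,\ \zeta_t=0\}>0.
$$
For small $\varepsilon>0$, we apply Lemma~\ref{lem:exchange} to $B=A-\varepsilon^2zz\trans$ and the vector $\varepsilon z$. This gives $\zeta$, depending on $\varepsilon$, with $\zeta_s=1$, $\zeta_t=0$ and $h(B+\varepsilon^2\zeta\zeta\trans)\leq h(A)$. Since $\zeta\trans M\zeta\geq\mu$, some multiple $\eta=\theta\zeta$ with $0<\theta\leq1$ satisfies $\eta\trans M\eta=\mu$. The vectors $\eta$ are bounded independently of $\varepsilon$. By monotonicity and the subgradient inequality,
$$
h(A)\geq h\bigl(A+\varepsilon^2(\eta\eta\trans-zz\trans)\bigr)\geq h(A)+\varepsilon^2(\mu-z\trans Mz)+o(\varepsilon^2).
$$
Hence $\mu\leq z\trans Mz$. The uniqueness of $z$ forces $z_t=0$, that is, $(M^{-1})_{ts}=0$. As $M^{-1}$ is symmetric, \eqref{eq:markov} follows.

\medskip
Conversely, let $h$ have the stated properties. Since $h(B)=\Omega([B^{1/2};0])$, its sublevel sets are bounded. Fix subspaces $L_t$ and a matrix $W_0$, and put $A_0=W_0\trans W_0$. For $k\in\N$, let $\delta=k^{-1/2}$ and define
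$$
J(W,B)=h(B)+\tr\exp\bigl(k(W\trans W+\delta I-B)\bigr),\qquad W\in W_0+\cL^\perp,\ B\in\Sym^n_+.
$$
Its value at $(W_0,A_0+2\delta I)$ is
$$
c_k=h(A_0+2\delta I)+ne^{-\sqrt k},
$$
and $c_k\to\Omega(W_0)$ as $k\to\infty$. If $J(W,B)\leq c_k$, the exponential term is at most $C=h(A_0+2I)+n-h(0)$, and so
$$
W\trans W+\delta I-B\preceq\frac{\log C}{k}\,I.
$$
For $\sqrt k>\log C$ we conclude that
\begin{equation}
J(W,B)\leq c_k\quad\Longrightarrow\quad W\trans W\prec B\ \text{ and }\ \Omega(W)\leq h(B)\leq c_k.
\label{eq:sublevel}
\end{equation}
In particular, the set $\{J\leq c_k\}$ is compact, and $J$ has a minimizer $(W_k,B_k)$ with $B_k\succ0$.

The gradient of $X\mapsto\tr\exp(kX)$ on $\Sym^n$ is $k\exp(kX)$. Put
$$
M=k\exp\bigl(k(W_k\trans W_k+\delta I-B_k)\bigr)\succ0.
$$
Minimality with respect to $B$ gives $h(B_k+E)\geq h(B_k)+\lb M,E\rb+o(\|E\|_2)$. Thus $M\in\partial h(B_k)$, and $K=M^{-1}$ lies in $\Sym(G)$ by \eqref{eq:markov}. Minimality with respect to $W$ gives $\lb W_kM,P\rb=0$ for all $P\in\cL^\perp$, so $U=W_kM$ lies in $\cL$. The $t$-th column of $W_k=UK$ is $\sum_{s\sim t}K_{st}u_s$, and therefore $W_k\in\cL_G$.

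By \eqref{eq:sublevel}, $\Omega(W_k)\leq c_k$. So the $W_k$ have a cluster point $W'$, which lies in $(W_0+\cL^\perp)\cap\cL_G$ and satisfies $\Omega(W')\leq\Omega(W_0)$.
\end{proof}

\subsection{The Sharing Graph}

Condition \eqref{eq:markov} is symmetric, and it constrains each pair of tasks separately. This has the following consequence, for which continuity is not needed.

\begin{theorem}
\label{thm:graph}
Let $d>n$ and let the regularizer $\Omega$ be admissible for the complete graph. Then there is an undirected graph $G_\Omega$ such that, for every directed graph $G$,
$$
\Omega\text{ is $G$-admissible}\quad\Longleftrightarrow\quad G_\Omega\subseteq G.
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moreau} and Theorem~\ref{thm:main}, $\Omega_k(W)=h_k(W\trans W)$ with $h_k$ continuous and matrix nondecreasing. Join two distinct tasks $s,t$ in $G_\Omega$ if $(M^{-1})_{st}\neq0$ for some positive definite subgradient $M$ of some $h_k$ at some positive definite point. This relation is symmetric. By Theorem~\ref{thm:main}, $G_\Omega\subseteq G$ holds if and only if every $\Omega_k$ is $G$-admissible. Lemma~\ref{lem:moreau} completes the proof.
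\end{proof}

We call $G_\Omega$ the {\em sharing graph} of $\Omega$. If $\Omega$ is continuous and finite, Theorem~\ref{thm:main} lets us read it directly from the subgradients of $h$.

\begin{corollary}
\label{cor:mutual}
Let $d>n$. A $G$-admissible regularizer is $G^\circ$-admissible. A regularizer which is admissible for two graphs is admissible for their intersection.
\end{corollary}

The first statement says that a one-way permission is never needed. The second says that prohibitions which can be respected one at a time, possibly by different solutions, can all be respected by a single solution.

\begin{remark}
{\rm
Theorem~\ref{thm:graph} also holds when the tasks lie in an infinite-dimensional Hilbert space, with \eqref{eq:adm} required for finite-dimensional $L_t$. Indeed, each instance of \eqref{eq:adm} takes place in a finite-dimensional subspace. So we may take the union of the sharing graphs of the restrictions of $\Omega$ to the subspaces of finite dimension greater than $n$.

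Some condition on the dimension is necessary. For $d=1$ and $n=2$, the norm $\Omega(w_1,w_2)=|w_1|+|w_1-w_2|$ is admissible for $N(1)=\{1\}$, $N(2)=\{1,2\}$, since $\Omega(0,w_2)\leq\Omega(w_1,w_2)$. It is not admissible for the trivial graph, since $\Omega(1,0)>\Omega(1,1)$.}
\end{remark}

Bounded sublevel sets are essential as well, even for quadratic penalties, whose minima are always attained.

\begin{proposition}
Let $n\geq2$ and $\Omega(W)=\|w_1+\dots+w_n\|^2$. Then $\Omega$ has property \eqref{eq:adm} for every strongly connected directed graph, but not for the trivial graph.
\end{proposition}

\begin{proof}
Let $F_t=\sum_{s\in N(t)}L_s$ and $F=\sum_tL_t$. Replacing $W$ by $\Pi_FW$, we may assume that its columns lie in $F$. Put $a=\sum_t\Pi_{L_t}w_t$ and
$$
Z=\sum_t(F\ominus L_t),\qquad Z_G=\sum_t(F_t\ominus L_t)\subseteq Z.
$$
The sum of the columns of $W$ lies in $a+Z$, while the column sums of the matrices in $(W+\cL^\perp)\cap\cL_G$ fill $a+Z_G$. It suffices to show that $Z_G=Z$.

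Let $z\in F$ be orthogonal to $Z_G$, and put $z_t=\Pi_{L_t}z=\Pi_{F_t}z$. For $s\in N(t)$ we have $z_s=\Pi_{L_s}z_t$. By strong connectivity all the $z_t$ have the same norm, and hence they coincide. Then $z-z_1$ lies in $F$ and is orthogonal to every $L_t$, so $z=z_1\in\bigcap_tL_t$. Thus $z\perp Z$, as required.

For the trivial graph, \eqref{eq:adm} fails when $L_1=\R^d$, the other $L_t$ are zero, and $W=(x,-x,0,\dots,0)$ with $x\neq0$.
\end{proof}

For $n\geq3$, a directed cycle and its reverse show that both parts of Corollary~\ref{cor:mutual} fail for this penalty.

\section{Convex Regularizers}
\label{sec:convex}

\subsection{Duality and Many Tasks}

For convex regularizers there is a description without derivatives. We write $U\approx V$ if
$$
\lb u_s,u_t\rb=\lb v_s,v_t\rb\qquad\text{whenever }s\sim t.
$$
The {\em support function} of a nonempty compact set $S$ is $\sigma(U)=\max\{\lb U,W\rb:W\in S\}$.

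A {\em tree decomposition} of $G$ is a tree whose nodes $\tau$ carry sets $B_\tau\subseteq\N_n$, called bags, with two properties: every set $\{s,t\}$ with $s\in N(t)$ is contained in a bag, and the nodes whose bags contain a given task form a subtree. Let $b(G)$ be the least possible size of the largest bag. This is one more than the treewidth of $G$, with directions ignored.

\begin{theorem}
\label{thm:convex}
Let $d>n$ or $d\geq2b(G)$, and let $\Omega$ be a regularizer with convex sublevel sets. Then $\Omega$ is $G$-admissible if and only if the support function $\sigma$ of each nonempty sublevel set satisfies
\begin{equation}
\sigma(U)=\sigma(V)\qquad\text{whenever }U\approx V.
\label{eq:partial}
\end{equation}
In particular, $\Omega$ is $G$-admissible if and only if it is $G^\circ$-admissible, and a norm is $G$-admissible if and only if its dual norm satisfies \eqref{eq:partial}. Condition \eqref{eq:partial} is sufficient in every dimension.
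\end{theorem}

For the complete graph, $d\geq2b(G)$ is the hypothesis $d\geq2n$ of \citet{AMP}. For a tree it reads $d\geq4$, whatever the number of tasks.

The proof begins with a dual form of \eqref{eq:adm}. It involves the pairs $U,V\in\Mb_{d,n}$ such that
\begin{equation}
\lb v_t-u_t,u_s\rb=0\qquad\forall\, t\in\N_n,\ s\in N(t).
\label{eq:pair}
\end{equation}

\begin{lemma}
\label{lem:dual}
Let $S\subseteq\Mb_{d,n}$ be nonempty, compact and convex, with support function $\sigma$, and let $c>0$. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] For all subspaces $L_t$ and all $W\in S$, the set $(W+\cL^\perp)\cap\cL_G$ meets $cS$.
\item[{\rm(b)}] $\sigma(U)\leq c\,\sigma(V)$ for every pair satisfying \eqref{eq:pair}.
\end{enumerate}
\end{lemma}

\begin{proof}
The set in (a) equals $\Pi_\cL W+(\cL_G\ominus\cL)$. By separation, it meets $cS$ if and only if $\lb\Pi_\cL W,V\rb\leq c\,\sigma(V)$ for every $V$ orthogonal to $\cL_G\ominus\cL$. These are the matrices $V=U+P$ with $U\in\cL$ and $P\perp\cL_G$, and for them $\lb\Pi_\cL W,V\rb=\lb W,U\rb$. Maximizing over $W\in S$, we see that (a) is equivalent to $\sigma(U)\leq c\,\sigma(V)$ for all pairs arising in this way. Each such pair satisfies \eqref{eq:pair}. Conversely, a pair satisfying \eqref{eq:pair} arises from $L_t=\Span\{u_t\}$.
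\end{proof}

For $c=1$, condition (b) allows us to turn a group of columns about their neighbors.

\begin{lemma}
\label{lem:turn}
Let $\sigma:\Mb_{d,n}\to\R$ be continuous, and suppose that
\begin{equation}
\sigma(U)\leq\sigma(V)\qquad\text{for every pair satisfying \eqref{eq:pair}.}
\label{eq:mono}
\end{equation}
Let $T,C\subseteq\N_n$ be disjoint, with $N(t)\subseteq T\cup C$ for all $t\in T$. Suppose that the columns $u_t$, $t\in T\cup C$, do not span $\R^d$. If $Q$ is an orthogonal matrix which fixes $u_s$ for all $s\in C$, then applying $Q$ to the columns in $T$ does not change $\sigma(U)$.
\end{lemma}

\begin{proof}
Let $\cH=\{u_s:s\in C\}^\perp$. Regard $\sigma$ as a function $f$ of the $\cH$-components of the columns in $T$, with everything else frozen. Suppose that we apply an orthogonal projection $\Pi$ of $\cH$ to these components. Only the columns in $T$ change, and they change by vectors in $\ker\Pi\subseteq\cH$. These vectors are orthogonal to all the resulting columns in $T\cup C$. By \eqref{eq:mono}, $f$ does not increase.

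The $\cH$-components of the $u_t$, $t\in T$, do not span $\cH$, and $Q$ preserves $\cH$ and fixes $\cH^\perp$ pointwise. The claim now follows from Lemma~\ref{lem:rotate}.
\end{proof}

We also use the averaging identity of rigidity theory; see, for example, \citet{CW}. If $R=2U-V$, then
$$
\lb v_s,v_t\rb-\lb r_s,r_t\rb=2\lb v_t-u_t,u_s\rb+2\lb v_s-u_s,u_t\rb.
$$
Hence every pair satisfying \eqref{eq:pair} has
\begin{equation}
U=\tfrac12(V+R)\qquad\text{with }R\approx V.
\label{eq:average}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Lemma~\ref{lem:dual}, $\Omega$ is $G$-admissible if and only if each $\sigma$ satisfies \eqref{eq:mono}. By convexity and \eqref{eq:average}, condition \eqref{eq:partial} implies \eqref{eq:mono} in every dimension. It remains to prove that a finite convex function $\sigma$ with property \eqref{eq:mono} satisfies \eqref{eq:partial}.

\medskip
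{\em The case $d>n$.} Lemma~\ref{lem:turn} with $T=\N_n$ shows that $\sigma(U)=g(U\trans U)$ for a continuous function $g$. Let $s\notin N(t)$, and let $U\trans U$ and $V\trans V$ differ only in the entries $(s,t)$ and $(t,s)$. After multiplying $V$ by an orthogonal matrix, we may assume that $v_r=u_r$ for $r\neq t$. The vectors $u_t$ and $v_t$ have the same norm and the same inner products with the columns in $C=\N_n\setminus\{s,t\}$. So some orthogonal matrix fixes those columns and sends $u_t$ to $v_t$. Lemma~\ref{lem:turn} with $T=\{t\}$ gives $\sigma(U)=\sigma(V)$.

Now consider the positive definite matrices with prescribed entries at the positions $s\sim t$. They form a convex set. Changing one free entry at a time shows that $g$ is locally constant on this set, and hence constant. If $U\approx V$, we obtain $g(U\trans U+\varepsilon I)=g(V\trans V+\varepsilon I)$ for every $\varepsilon>0$, and \eqref{eq:partial} follows in the limit.

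\medskip
{\em The case $d\geq2b$, where $b=b(G)$.} Fix a rooted tree decomposition with bags of size at most $b$. Call two matrices {\em bag-equivalent} if their columns have the same Gram matrix on every bag. We first show that $\sigma$ takes equal values on bag-equivalent matrices.

For a node $\tau$, let $C_\tau$ be the intersection of $B_\tau$ with the bag of its parent, with $C_\tau=\emptyset$ at the root. Let $T_\tau$ consist of the tasks outside $C_\tau$ which occur in the subtree rooted at $\tau$. These tasks occur in no bag outside that subtree, so $N(t)\subseteq T_\tau\cup C_\tau$ for $t\in T_\tau$. The sets $T_{\tau'}$, as $\tau'$ ranges over the children of $\tau$, partition $T_\tau\setminus B_\tau$, and no bag meets two of them.

We prove, by induction from the leaves, that $\sigma(U)=\sigma(V)$ whenever $U,V$ are bag-equivalent and agree outside $T_\tau$. The induction hypothesis already gives this for pairs which agree outside $T_\tau\setminus B_\tau$. Indeed, we can change one set $T_{\tau'}$ at a time, and all the intermediate matrices are bag-equivalent.

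For a general pair, choose a $b$-dimensional subspace $\cH$ containing $u_t$ for $t\in B_\tau$. By Lemma~\ref{lem:fold} in the appendix, applied to the subtree, we can change the columns in $T_\tau\setminus B_\tau$ to obtain a bag-equivalent matrix $U'$ whose columns in $T_\tau\cup C_\tau$ all lie in $\cH$. Then $\sigma(U')=\sigma(U)$. Next choose an orthogonal matrix $Q$ with $Qu_t=v_t$ for $t\in B_\tau$. It fixes the columns in $C_\tau$. Let $U''$ result from applying $Q$ to the columns of $U'$ in $T_\tau$. Since $b<d$, Lemma~\ref{lem:turn} gives $\sigma(U'')=\sigma(U')$. Finally, $U''$ is bag-equivalent to $V$ and agrees with it outside $T_\tau\setminus B_\tau$, so $\sigma(U'')=\sigma(V)$. This completes the induction, and at the root $T_\tau=\N_n$.

Let $d'>\max\{d,n\}$. By Lemma~\ref{lem:fold}, every $U\in\Mb_{d',n}$ is bag-equivalent to some $U'\in\Mb_{d,n}$. By what we have just proved, $\tilde\sigma(U)=\sigma(U')$ is well defined, and it extends $\sigma$. Given $U,V\in\Mb_{d',n}$, apply Lemma~\ref{lem:fold} with the two vectors $u_t,v_t$ attached to each task, which is possible because $d\geq2b$. We obtain $U',V'\in\Mb_{d,n}$ such that $\alpha U'+\beta V'$ is bag-equivalent to $\alpha U+\beta V$ for all real $\alpha,\beta$. Moreover, $U',V'$ satisfy \eqref{eq:pair} if $U,V$ do. Hence $\tilde\sigma$ is convex and has property \eqref{eq:mono}. The first case applies to $\tilde\sigma$ and gives \eqref{eq:partial}.
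\end{proof}

\subsection{The Cost of Locality}

The sharing graph of the trace norm is complete (Section~\ref{sec:examples}), so every restriction on sharing has a cost. We measure it in two ways. Let $\rho(G)$ be the least $c$ such that every feasible problem \eqref{eq:int} has a local interpolant whose trace norm is at most $c$ times the smallest trace norm of an interpolant. This interpolant may be produced by any method. Let $\kappa(G)$ be the infimum of the $c$ for which some $G$-admissible regularizer, convex or not, satisfies
\begin{equation}
\|W\|_1\leq\Omega(W)\leq c\,\|W\|_1\qquad\forall\, W\in\Mb_{d,n}.
\label{eq:distortion}
\end{equation}

Both quantities are governed by the Lov\'asz number, which we use in the form
\begin{equation}
\vartheta(G^\circ)=\max\{\lambda_{\max}(A): A\in\Sym^n_+,\ A-I\perp\Sym(G)\};
\label{eq:theta}
\end{equation}
see \citet[Theorem 5]{Lovasz}. The constraint says that $A$ has unit diagonal and vanishes on the edges of $G^\circ$. This number lies between the independence number and the clique cover number, and it can be computed by semidefinite programming. We also define
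\begin{equation}
\|W\|_G^2=\inf\{\tr(WK^{-1}W\trans): K\in\Sym(G),\ K\succ0,\ \tr K=1\}.
\label{eq:Gnorm}
\end{equation}
For the complete graph, this is the variational formula for the squared trace norm used by \citet{AEP} and \citet{ZY}.

\begin{theorem}
\label{thm:cost}
Let $d>n$. For every graph $G$,
$$
\kappa(G)=\sqrt{\vartheta(G^\circ)},
$$
and this value is attained by the norm $\|\cdot\|_G$. For every undirected graph $G$,
$$
\rho(G)=\frac{1+\sqrt{\vartheta(G)}}{2},
$$
and the worst case occurs with one input per task.
\end{theorem}

\begin{proof}
Write $\vartheta=\vartheta(G^\circ)$. Since $\tr(WK^{-1}W\trans)$ is jointly convex, \eqref{eq:Gnorm} is a finite convex function of $W$. The conjugate of $\frac12\|\cdot\|_G^2$ is $\frac12\sigma_G^2$, where
$$
\sigma_G(U)^2=\max\{\lb K,U\trans U\rb: K\in\Sym(G),\ K\succeq0,\ \tr K=1\}.
$$
The function $\sigma_G$ is a norm, being a maximum of seminorms which include $\|\cdot\|_2/\sqrt n$, and $\|\cdot\|_G$ is its dual norm. As $\sigma_G$ satisfies \eqref{eq:partial}, the norm $\|\cdot\|_G$ is $G$-admissible.

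By the minimax theorem,
$$
\sigma_G(U)^2=\inf\{\lambda_{\max}(U\trans U-E): E\in\Sym^n,\ E\perp\Sym(G)\}.
$$
(Quotient norms of this kind are studied, in connection with $\vartheta$, by \citet{OP}.) If $\mu>\sigma_G(U)^2$, there is thus such an $E$ with $0\preceq U\trans U\preceq\mu I+E$. The matrix $I+E/\mu$ is feasible in \eqref{eq:theta}, so $\|U\|_\infty^2\leq\mu\vartheta$. We conclude that
\begin{equation}
\sigma_G(U)\leq\|U\|_\infty\leq\sqrt\vartheta\,\sigma_G(U).
\label{eq:sandwich}
\end{equation}
By duality, $\|\cdot\|_G$ satisfies \eqref{eq:distortion} with $c=\sqrt\vartheta$. Also, for a pair satisfying \eqref{eq:pair}, the matrix $R$ in \eqref{eq:average} has
$$
\|R\|_\infty\leq\sqrt\vartheta\,\sigma_G(R)=\sqrt\vartheta\,\sigma_G(V)\leq\sqrt\vartheta\,\|V\|_\infty.
$$
Therefore $\|U\|_\infty\leq\frac12(1+\sqrt\vartheta)\|V\|_\infty$. Lemma~\ref{lem:dual}, applied to the unit ball of the trace norm, gives $\rho(G)\leq\frac12(1+\sqrt\vartheta)$.

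\medskip
For the lower bounds, let $A$ attain the maximum in \eqref{eq:theta}, and put
$$
V=[I;0],\qquad R=[A^{1/2};0],\qquad U=\tfrac12(V+R).
$$
Then $R\approx V$. Let $\Omega$ be $G$-admissible and satisfy \eqref{eq:distortion}, and let $S$ be the convex hull of $\{\Omega\leq1\}$. Taking convex combinations in \eqref{eq:adm} shows that the function equal to $0$ on $S$ and to $+\infty$ elsewhere is $G$-admissible. By Theorem~\ref{thm:convex}, the support function $\sigma$ of $S$ satisfies $\sigma(R)=\sigma(V)$. By \eqref{eq:distortion}, $\sigma\leq\|\cdot\|_\infty\leq c\,\sigma$. Hence
$$
\sqrt\vartheta=\|R\|_\infty\leq c\,\sigma(R)=c\,\sigma(V)\leq c.
$$

Finally, let $G$ be undirected. Since $U\trans(V-U)=\frac14(I-A)$, the pair $U,V$ satisfies \eqref{eq:pair}. Choose $W$ with $\|W\|_1=1$ and $\lb W,U\rb=\|U\|_\infty=\frac12(1+\sqrt\vartheta)$. Give task $t$ the single input $u_t$, with output $\lb w_t,u_t\rb$. Every local interpolant $W'$ is orthogonal to $V-U$, and so
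$$
\|W'\|_1\geq\lb W',V\rb=\lb W',U\rb=\lb W,U\rb=\tfrac12(1+\sqrt\vartheta).
$$
As $W$ interpolates the same data, the proof is complete.
\end{proof}

The upper bounds in this proof hold in every dimension. As examples, $k$ disjoint groups with full sharing inside each group have $\rho=(1+\sqrt k)/2$, and five tasks in a ring have $\rho=(1+5^{1/4})/2$. For a random graph with edge probability $1/2$, the Lov\'asz number is of order $\sqrt n$ with high probability \citep{Juhasz}, so $\rho$ is of order $n^{1/4}$.

On undirected graphs, then, regularization with $\|\cdot\|_G$ has a worst-case guarantee within a factor of two of the best possible. Directed graphs behave very differently.

\begin{proposition}
Let $d>n$ and $N(t)=\{1,\dots,t\}$. Then $\rho(G)\leq1+\lceil\log_2n\rceil$, whereas $\kappa(G)=\sqrt n$. Moreover, there is a data set on which every $G$-admissible regularizer has a solution whose trace norm is at least $(1+\sqrt n)/2$ times the smallest possible.
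\end{proposition}

\begin{proof}
The graph $G^\circ$ is trivial, so $\vartheta(G^\circ)=n$ and $\kappa(G)=\sqrt n$. By Corollary~\ref{cor:mutual}, a $G$-admissible regularizer always has a solution which is local for $G^\circ$. The worst data set for $G^\circ$ in Theorem~\ref{thm:cost} gives the last claim.

The bound on $\rho$ is the classical estimate for triangular truncation \citep{KP}. Let $F_t=L_1+\dots+L_t$ and $F_0=\{0\}$, let $Q_j$ be the projection onto $F_j\ominus F_{j-1}$, and let $E_t=e_te_t\trans$. The matrix
$$
W'=\sum_{j\leq t}Q_jWE_t
$$
has columns $\Pi_{F_t}w_t$, so it lies in $(W+\cL^\perp)\cap\cL_G$. Group the pairs $j<t$ according to the highest binary digit in which $j-1$ and $t-1$ differ, and let the pairs $j=t$ form one more group. Each group is a union of products $J_a\times T_a$, where the sets $J_a$ are pairwise disjoint and so are the sets $T_a$. Its contribution to $W'$ is the average, over all signs $\epsilon_a=\pm1$, of
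$$
\Bigl(\sum_a\epsilon_a\sum_{j\in J_a}Q_j\Bigr)\,W\,\Bigl(\sum_a\epsilon_a\sum_{t\in T_a}E_t\Bigr).
$$
The outer factors have spectral norm at most one. So each of the $1+\lceil\log_2n\rceil$ groups contributes at most $\|W\|_1$ to $\|W'\|_1$.
\end{proof}

\section{Examples}
\label{sec:examples}

Throughout this section $d>n$. For the quadratic regularizer $\tr(WK^{-1}W\trans)$, with $K\succ0$, we have $\nabla h=K^{-1}$. Its sharing graph is the pattern of nonzero entries of $K$, so {\em every undirected graph is a sharing graph}. The usual graph regularizer of \citet{EMP} makes $K^{-1}$ sparse instead. For example, if $K^{-1}=I+\Delta$, where $\Delta$ is the Laplacian of a connected graph, then all entries of $K$ are positive and the sharing graph is complete.

Quadratic regularizers also show that admissibility is {\em not preserved by addition}. Let $G$ be the path $1\sim2\sim3$, and let $K\in\Sym(G)$ be positive definite with $K_{12}K_{23}\neq0$. Both $\tr(WK^{-1}W\trans)$ and $\|W\|_2^2$ are $G$-admissible. For their sum, the inverse gradient is $(K^{-1}+I)^{-1}=I-(I+K)^{-1}$, whose $(1,3)$ entry is $-K_{12}K_{23}/\det(I+K)\neq0$. Any class defined by a fixed family of inequalities $\Omega(W+P)\geq\Omega(W)$ is closed under addition, which proves the claim made in the introduction.

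On the other hand, admissibility is preserved by finite minima and by infimal convolution, since the constraints on $W'$ in \eqref{eq:adm} are linear. This yields nonconvex examples, such as
$$
\Omega(W)=\min\Bigl\{\sum_C\|V_C\|_p^p:\ W=\sum_CV_C\Bigr\},\qquad 0<p<1.
$$
Here $\|\cdot\|_p$ is the Schatten prenorm, $C$ ranges over the cliques of $G^\circ$, and the columns of $V_C$ outside $C$ are zero. To verify \eqref{eq:adm}, project the columns of each $V_C$ onto $\sum_{s\in C}L_s$.

Next, let $\Omega(W)=h(W\trans W)$ be a $G$-admissible regularizer with $h$ continuous and {\em concave}. Wherever $\nabla h(A)$ exists it is positive definite, since otherwise $h$ would be bounded above on a ray $A+\lambda zz\trans$. On the positive definite matrices, $h$ is the infimum of its tangent planes at points of differentiability. This identity extends to $\Sym^n_+$ by monotonicity and continuity. Theorem~\ref{thm:main} therefore gives
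$$
\Omega(W)=\inf\{\tr(WK^{-1}W\trans)+\psi(K): K\in\Sym(G),\ K\succ0\}
$$
for some $\psi$ with values in $\R\cup\{+\infty\}$. For concave $h$, learning a task kernel with prescribed zeros is thus the {\em only} way to obtain a local representer theorem.

Finally, {\em spectral} regularizers have only the two classical representer theorems. Let $\Omega$ be a continuous finite regularizer which depends only on the singular values and is admissible for some incomplete graph. The set of matrices $M^{-1}$ in \eqref{eq:markov} is invariant under orthogonal conjugation, and one off-diagonal entry vanishes on all of it. So these matrices are multiples of $I$, and $G_\Omega$ is trivial. Projecting a single column then never increases $\Omega$, and by Lemma~\ref{lem:rotate} the function $h$ depends only on the diagonal of its argument. Every symmetric matrix is orthogonally similar to one with constant diagonal, so $\Omega$ is a function of the Frobenius norm. In particular, the trace norm has a complete sharing graph, and so does every Schatten norm or prenorm with $0<p\leq\infty$ and $p\neq2$.

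\section{Conclusion}

The vector and matrix representer theorems are the extreme members of a family indexed by directed graphs. When the dimension exceeds the number of tasks, we have determined the regularizers with bounded sublevel sets which belong to each member of this family. Each has a well-defined sharing graph, and that graph is undirected. For the trace norm, the cost of restricting the sharing to an undirected graph is an exact function of its Lov\'asz number.

Several questions remain. We do not know whether small treewidth can replace the hypothesis $d>n$ for nonconvex regularizers. Nor do we know whether every $G$-admissible regularizer is an infimum of convex ones which are $G$-admissible. It would also be useful to have a combinatorial description of $\rho(G)$ for directed graphs, since it measures a benefit of one-way sharing which regularization cannot guarantee.

\appendix
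\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}

We include proofs of two auxiliary facts. The first is the version we need of the passage from projections to rotations. For differentiable functions and dimension at least $2m$, part (b) is due to \citet{AMP}. The approximation of a rotation by many small orthogonal steps is the idea used by \citet{DS}.

\begin{lemma}
\label{lem:rotate}
Let $\cH$ be a Euclidean space and let $f:\cH^m\to\R$ be continuous. Suppose that $f(\Pi V)\leq f(V)$ for all $V$ and all orthogonal projections $\Pi$ of $\cH$, applied to every column.
\begin{enumerate}
\item[{\rm(a)}] If the columns of $V$ do not span $\cH$, then $f(QV)=f(V)$ for every orthogonal map $Q$.
\item[{\rm(b)}] If $\dim\cH>m$, then $f(V)=h(V\trans V)$ for a continuous matrix nondecreasing function $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reflections in hyperplanes are involutions, preserve rank and generate the orthogonal group. For (a) it therefore suffices to prove $f(QV)\leq f(V)$ when $Q$ is such a reflection, with unit normal $q$. Let $\nu$ be a unit vector orthogonal to the columns of $V$. If $q=\pm\nu$, then $QV=V$. Otherwise, the reflection with normal $\nu$ followed by $Q$ is a rotation of the plane $\Span\{q,\nu\}$ through some angle $\theta$, and it sends $V$ to $QV$.

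Let $Q_j$ be the rotation of this plane through $j\theta/k$, and let $\Pi_j$ be the projection onto $(Q_j\nu)^\perp$. If $a$ is a unit vector in the plane orthogonal to $\nu$, then $\Pi_jQ_{j-1}a=\cos(\theta/k)\,Q_ja$. Every column of $V$ is a multiple of $a$ plus a vector orthogonal to the plane, and each $\Pi_j$ fixes the latter. Since $\cos^k(\theta/k)\to1$, we have $\Pi_k\cdots\Pi_1V\to QV$. This proves (a).

For (b), two matrices with the same Gram matrix differ by an orthogonal map. So $f(V)=h(V\trans V)$ with $h(A)=f([A^{1/2};0])$. Projecting out one row gives $h(A+zz\trans)=f([A^{1/2};z\trans;0])\geq h(A)$, and every positive semidefinite matrix is a sum of matrices $zz\trans$.
\end{proof}

The second is the standard folding of a configuration along a tree decomposition; compare \citet{BC} and \citet{LV}.

\begin{lemma}
\label{lem:fold}
Consider a rooted tree decomposition with bags of size at most $b$, and let each task carry $q$ vectors in some Euclidean space. If $\cH$ is a Euclidean space with $\dim\cH\geq qb$, these vectors can be replaced by vectors in $\cH$ so that all inner products within each bag are preserved. If the vectors of the root bag already lie in $\cH$, they can be kept.
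\end{lemma}

\begin{proof}
The vectors of a bag span a space of dimension at most $qb$. Embed those of the root bag isometrically in $\cH$, and treat the other nodes with each parent before its children. When we reach a new bag, those of its tasks which have already been treated all belong to the parent bag. Their replacements therefore define a linear isometry from a subspace of the span of the new bag into $\cH$. Since $\dim\cH\geq qb$, it extends to an isometry on the whole span, and this defines the remaining replacements.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Argyriou and Dinuzzo(2014)]{AD}
A.~Argyriou and F.~Dinuzzo. A unifying view of representer theorems. In {\em International Conference on Machine Learning}, PMLR 32(2):748--756, 2014.

\bibitem[Argyriou et~al.(2008)]{AEP}
A.~Argyriou, T.~Evgeniou, and M.~Pontil. Convex multi-task feature learning. {\em Machine Learning}, 73:243--272, 2008.

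\bibitem[Argyriou et~al.(2009)]{AMP}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil. When is there a representer theorem? Vector versus matrix regularizers. {\em Journal of Machine Learning Research}, 10:2507--2529, 2009. arXiv:0809.1590.

\bibitem[Belk and Connelly(2007)]{BC}
M.~Belk and R.~Connelly. Realizability of graphs. {\em Discrete and Computational Geometry}, 37:125--137, 2007.

\bibitem[Ciliberto et~al.(2015)]{CRV}
C.~Ciliberto, L.~Rosasco, and S.~Villa. Learning multiple visual tasks while discovering their structure. arXiv:1504.03106, 2015.

\bibitem[Connelly and Whiteley(2010)]{CW}
R.~Connelly and W.~Whiteley. Global rigidity: the effect of coning. {\em Discrete and Computational Geometry}, 43:717--735, 2010.

\bibitem[Crandall et~al.(1992)]{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. {\em Bulletin of the American Mathematical Society}, 27:1--67, 1992.

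\bibitem[Dinuzzo and Sch\"olkopf(2012)]{DS}
F.~Dinuzzo and B.~Sch\"olkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In {\em Advances in Neural Information Processing Systems 25}, 2012. arXiv:1205.1928.

\bibitem[Evgeniou et~al.(2005)]{EMP}
T.~Evgeniou, C.~A. Micchelli, and M.~Pontil. Learning multiple tasks with kernel methods. {\em Journal of Machine Learning Research}, 6:615--637, 2005.

\bibitem[Juh\'asz(1982)]{Juhasz}
F.~Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. {\em Combinatorica}, 2:153--155, 1982.

\bibitem[Kimeldorf and Wahba(1971)]{KW}
G.~Kimeldorf and G.~Wahba. Some results on Tchebycheffian spline functions. {\em Journal of Mathematical Analysis and Applications}, 33:82--95, 1971.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{KP}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. {\em Studia Mathematica}, 34:43--68, 1970.

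\bibitem[Laurent and Varvitsiotis(2014)]{LV}
M.~Laurent and A.~Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. {\em Mathematical Programming}, 145:291--325, 2014.

\bibitem[Lauritzen(1996)]{Lauritzen}
S.~L. Lauritzen. {\em Graphical Models}. Oxford University Press, 1996.

\bibitem[Lov\'asz(1979)]{Lovasz}
L.~Lov\'asz. On the Shannon capacity of a graph. {\em IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem[Ortiz and Paulsen(2014)]{OP}
C.~M. Ortiz and V.~I. Paulsen. Lov\'asz theta type norms and operator systems. arXiv:1412.7101, 2014.

\bibitem[Schlegel(2018)]{Schlegel}
K.~Schlegel. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605, 2018.

\bibitem[Sch\"olkopf et~al.(2001)]{SHS}
B.~Sch\"olkopf, R.~Herbrich, and A.~J. Smola. A generalized representer theorem. In {\em Conference on Computational Learning Theory}, pages 416--426, 2001.

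\bibitem[Yu et~al.(2013)]{Yu}
Y.-L. Yu, H.~Cheng, D.~Schuurmans, and C.~Szepesv\'ari. Characterizing the representer theorem. In {\em International Conference on Machine Learning}, 2013.

\bibitem[Zhang and Yeung(2010)]{ZY}
Y.~Zhang and D.-Y. Yeung. A convex formulation for learning task relationships in multi-task learning. In {\em Conference on Uncertainty in Artificial Intelligence}, 2010.

\end{thebibliography}

\end{document}
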